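# Local Expertise Cannot Beat Boosting: The Exact Sparsity Limit of Efficient Learners on Fat Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting decision stumps is a standard way to extract a few features from high-dimensional data. If some weighted vote separates the classes with margin $\gamma$, boosting reaches risk about $\Phi(-\sqrt\lambda)$ with $\lambda/\gamma^2$ features, where $\Phi$ is the normal distribution function. Methods such as SamBA try to use fewer features by replacing the vote with a local, similarity-based rule. In this paper, we prove that, under the randomized Exponential Time Hypothesis, no polynomial-time learner improves on the boosting curve in the worst case, even by a constant factor. The learner sees all the features and may output any decision function, including one that chooses different features for each test sample. The result holds even when a vote of only $\mathrm{polylog}(1/\gamma)$ binary features is perfectly accurate. Efficiently learned models can therefore be forced to read exponentially more features than the best model. The proof relies on a new hardness result for the expansion of sparse matrices, obtained through differential equations over finite fields.

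## 1 INTRODUCTION

On *fat* datasets, where features far outnumber samples, a classifier is valued both for its accuracy and for the small number of features it relies on. Boosting decision stumps comes with a guarantee on both. If a weighted vote has margin $\gamma$, Boost-by-Majority [Freund, 1995] selects $\lambda/\gamma^2$ stumps and has risk close to $\Phi(-\sqrt\lambda)$, whatever the dimension.

Bauvin et al. [2023] argue that boosting wastes features, because a vote gives each stump the same weight over the whole input space. Their algorithm, SamBA, lets the weights depend on the test sample through a similarity computed on the selected features. It is much sparser than Adaboost on their highest-dimensional biological data. This raises a general question: *can some richer decision function be learned efficiently with a better sparsity guarantee than boosting, at least when a very sparse accurate model exists?*

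There are reasons to expect a positive answer. Alon et al. [2023] fit $m$ samples with $O(\log(m)/\gamma)$ voters using an unrestricted aggregation rule, although their general sample bound is exponential in the dual VC dimension of the voters. Prairie and Tan [2026] bypass the $1/\gamma^2$ barrier on calls to the weak learner for classes closed under XOR. Moreover, the classical lower bounds do not apply. The one of Freund [1995] hides the voters behind an adversarial oracle, while those of Shalev-Shwartz et al. [2010] concern tasks with no accurate sparse linear predictor.

Known computational lower bounds do not answer the question either. Amaldi and Kann [1998] and Foster et al. [2015] show that sparsity is hard to approximate when the output must be linear, which is the restriction that SamBA removes. Hirahara [2022] and Koch et al. [2024] allow programs or decision trees as outputs. Their targets, however, are parities, which do not satisfy the margin assumption of boosting.

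In this work, we answer the question negatively, with the exact constant. Under the randomized Exponential Time Hypothesis, $\Phi(-\sqrt\lambda)$ is the best risk that an efficient learner can guarantee with $\lambda/\gamma^2$ features per prediction. This remains true when the target is a vote of $\mathrm{polylog}(1/\gamma)$ features. We first define sparsity for arbitrary decision functions, then introduce the hard tasks, and finally analyze them. The main result is Theorem 3, and the two longer proofs are given in full in the Supplementary Material.

## 2 GENERALIZING SPARSITY TO ARBITRARY CLASSIFIERS

### 2.1 TASKS, CLASSIFIERS AND LEARNERS

A task is a distribution $\mathcal D$ on $\{-1,1\}^l\times\{-1,1\}$. The risk of a classifier is its probability of error on $(x,y)\sim\mathcal D$. The stumps are the functions $x\mapsto\pm x_j$. Logarithms are in base 2.

**Definition 1** (Sparse task). *A $(k,\gamma)$-task is a task for which some $\alpha\in\mathbb R^l$, with at most $k$ nonzero entries and $\|\alpha\|_1\le1$, satisfies $y\langle\alpha,x\rangle\ge\gamma$ almost surely.*

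**Definition 2** (Cost of a classifier). *A classifier, possibly randomized, has cost at most $T$ if it reads at most $T$ features of any test sample. The choice of each feature may depend on the values already read.*

The cost is at most the size of the support in the sense of Bauvin et al. [2023]. Thus SamBA after $T$ iterations, nearest-neighbor and kernel rules on $T$ selected features, and decision trees of depth $T$ all have cost at most $T$. A classifier may store the entire training set.

A learner receives $l$, $\gamma$ and independent samples from $\mathcal D$. It is *efficient* if both learning and prediction take time polynomial in $l$ and $1/\gamma$.

If $\mathrm P=\mathrm{NP}$, a consistent $k$-sparse vote can be found efficiently, so a lower bound requires an assumption. We use the **randomized Exponential Time Hypothesis (rETH)**. By the sparsification lemma [Impagliazzo et al., 2001], it implies that no bounded-error randomized algorithm decides 3SAT instances with $n$ clauses in time $2^{o(n)}$.

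### 2.2 THE BOOSTING BASELINE

**Proposition 1** (Freund, 1995). *Fix $\lambda,\varepsilon>0$. There is an efficient learner such that, for all small enough $\gamma$ and every $(l,\gamma)$-task, with probability at least $2/3$ its output has cost at most $\lambda/\gamma^2$ and risk at most $\Phi(-\sqrt\lambda)+\varepsilon$.*

*Proof.* Under any weighting of the training set, some stump has error at most $(1-\gamma)/2$, and a scan finds it. Given such stumps for $T=\lfloor\lambda/\gamma^2\rfloor$ rounds, Boost-by-Majority returns an unweighted vote whose training error is at most $\Pr[\mathrm{Bin}(T,\frac{1+\gamma}2)\le T/2]$ [Schapire and Freund, 2012, Chapter 13]. This tends to $\Phi(-\sqrt\lambda)$. There are at most $(2l)^T$ such votes, so $O(T\log(2l)/\varepsilon^2)$ samples suffice. □

## 3 INTRODUCING THE HARD TASKS

We turn a 3SAT formula with $n$ clauses into a task. Throughout, $n$ is large enough, $H$ is a power of two with $4n\le H^2\le16n$, and $q$ is a prime in $[n^9,2n^9]$. We set

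$$t=\lceil n^{1/3}\rceil,\quad J=4t,\quad s=2J,\quad D=8H,\quad d=q(q-1),\quad \beta=n^{-7}.$$

### 3.1 FROM A FORMULA TO LOCAL VIEWS

The first step is a standard arithmetization in the manner of Polishchuk and Spielman [1994]. Points of $\mathbb F_q^2$ are written $p=(u,v)$. Let $\Theta$ contain $0$ and the shifts $(\pm2^i,0)$ and $(0,\pm2^i)$ with $1\le 2^i<H$.

**Lemma 1** (Arithmetization). *One can compute in polynomial time an integer $N=O(\log n)$ and polynomials $E_j$ with the following properties. For every $F\in\mathbb F_q[u,v]^N$ of degree at most $D$, the polynomials*

$$p\mapsto E_j\big(p,(F(p+\tau))_{\tau\in\Theta}\big)\tag{1}$$

*have degree at most $4D$. The formula is satisfiable if and only if some such $F$ makes them all zero.*

*Proof.* Place the three literals of each clause in consecutive cells of a row of the grid $\{0,\dots,H-1\}^2$. Let $\pi$ be a permutation of the grid that cycles through the occurrences of each variable. By Beneš [1965], $\pi=\pi_1\circ\dots\circ\pi_I$ with $I=O(\log n)$, where each $\pi_i$ changes at most one binary digit of any cell. Hence $\pi_i(p)-p\in\Theta$.

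The formula is satisfiable exactly when there are functions $X_0,\dots,X_I$ on the grid such that

$$X_0^2=X_0,\qquad X_i=X_{i-1}\circ\pi_i,\qquad X_I=X_0,$$

and $X_0$ satisfies each clause. Each of these $I+3$ families of conditions is an equation of degree at most 3 in the values $X_i(p+\tau)$, with coefficients depending on $p$.

Interpolate the coefficients and the $X_i$ by polynomials of degree at most $2H$. Each family then says that a polynomial $C_j$ of degree at most $D$ vanishes on the grid. With $Z(u)=\prod_{i=0}^{H-1}(u-i)$, this is equivalent to $C_j=Z(u)U_j+Z(v)V_j$ for some $U_j,V_j$ of degree at most $D$ [Alon, 1999].

Let $F$ list the $X_i,U_j,V_j$, and let $E_j=C_j-Z(u)U_j-Z(v)V_j$. For any $F$ of degree at most $D$, the polynomials (1) have degree at most $2H+3D\le4D$. If they vanish, the conditions hold on the grid. □

We consider the $q^2$ lines $v=cu+b$, and identify a line $L$ with the polynomial $v-cu-b$.

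**Definition 3** (View). *A view on $L$ is the class modulo $L^s$ of a tuple $G=(G_\tau)_{\tau\in\Theta}$, with each $G_\tau\in\mathbb F_q[u,v]^N$ of degree at most $D$, such that $E_j(p,(G_\tau(p))_\tau)=0$ for all $j$ and all $p\in L$.*

The intended value of $G_\tau$ is $F(\cdot+\tau)$. A view determines the partial derivatives of $G$ of order less than $s$ at each point of $L$. We call this list of values its *jet* at that point.

Two views are compared through *ports*. Take lines $L,L'$ with slopes $c<c'$, read as integers in $\{0,\dots,q-1\}$. Let $p_{\tau\tau'}$ be the intersection of $L+\tau$ and $L'+\tau'$. A view on either line *holds* the port

$$\Big(L,\ L',\ G\bmod(L^s,L'^s),\ (f_{\tau\tau'})_{\tau,\tau'\in\Theta}\Big),$$

where $f_{\tau\tau'}=G_\tau(p_{\tau\tau'}-\tau)$ for a view on $L$, and $f_{\tau\tau'}=G_{\tau'}(p_{\tau\tau'}-\tau')$ for a view on $L'$. This port is *located* at $L\cap L'$, and all views holding it have the same jet there. Each view holds $q-1$ ports at each point of its line, hence $d$ ports in total.

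The matrix $M$ has one row per view and one column per port held by some view. An entry is $+1$ if the view holds the port from the line of smaller slope, $-1$ if it holds it from the other line, and $0$ otherwise. For a set $A$ of rows, $\Gamma(A)$ denotes the set of ports they hold.

### 3.2 FROM VIEWS TO FEATURES

Set

$$g=2^{-t},\quad w=n^6,\quad R=n^5,\quad\nu=n^4,\quad P=\lceil\log(R/g)\rceil,\quad\gamma=g\,\frac{w-1}{w+R}.$$

Note that $\gamma/g\to1$. A sample of the task $\mathcal D_M$ is drawn as follows.

1. Draw a uniform label $y$, and a standard Gaussian vector $\xi$ indexed by the ports.
2. For each row $a$, draw independent *main features* $x_{a,1},\dots,x_{a,w}\in\{-1,1\}$ with mean $gy$.
3. For each row $a$, compute
$$\sigma_a=\sum_jx_{a,j},\qquad\mu_a=gwy-\sigma_a,\qquad r_a=\mu_a+\frac{\nu}{\sqrt d}(M\xi)_a.\tag{2}$$
4. For each row $a$, append the *digit features* $x'_{a,1},\dots,x'_{a,P}\in\{-1,1\}$ for which $R\sum_i2^{-i}x'_{a,i}$ is nearest to $r_a$.

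### 3.3 BEHAVIORAL INSIGHTS OF THE CONSTRUCTION

**On the hidden vote** For each row, $\sigma_a+r_a$ is a weak signal $gwy$ plus Gaussian noise. A satisfying assignment gives $q^2$ rows whose noises cancel exactly. Without one, no moderately sized set of rows cancels a noticeable part of its noise.

**On the role of derivatives** Views are compared on about $s$ derivatives. Any family of at most $8^t$ views satisfies a common differential equation of order less than $J$. At most crossing points, such equations turn agreement on jets into agreement with one global polynomial. This is why the construction resists exponentially many views.

**On the exact constant** The main features are independent given $y$, and carry a fraction $1-o(1)$ of the weight of the hidden vote. The digit features make that vote perfect. On unsatisfiable formulas, they do not help a classifier of cost $O(1/\gamma^2)$, which is left with independent votes of edge about $\gamma$.

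## 4 THEORETICAL ANALYSIS

### 4.1 ALGORITHMIC COMPLEXITY

A view on $L$ has a unique representative $\sum_{i<s}f_i(u)L^i$, where each $f_i$ is a vector of $N|\Theta|$ polynomials of degree at most $D$. The number of rows is therefore at most

$$q^{2+s(D+1)N|\Theta|}=2^{O(n^{5/6}\log^3n)}.$$

So $M$ can be built by enumeration in time $2^{o(n)}$. Both $l$ and $1/\gamma$ are $2^{o(n)}$, and $\log l\le\log^3(1/\gamma)$.

Each $r_a$ has density at most 1, and its digits depend on fewer than $2^P$ thresholds. Computing with $\mathrm{poly}(n)$ bits of precision thus samples $\mathcal D_M$ within total variation $2^{-n}$, in time $2^{o(n)}$.

### 4.2 MARGIN AND RISK BOUNDS

We start with satisfiable formulas.

**Lemma 2** (A very sparse vote). *If the formula is satisfiable, $\mathcal D_M$ is within total variation $2^{-n}$ of an $(n^{25},\gamma)$-task.*

*Proof.* Take $F$ from Lemma 1. The tuple $G=(F(\cdot+\tau))_\tau$ gives a view on every line. Each port of these $q^2$ views is held once with each sign, so their rows sum to zero. Summing over them gives $\sum_a(\sigma_a+r_a)=q^2gwy$.

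Given $y$, each $r_a$ is centered and sub-Gaussian with variance proxy $w+\nu^2\le2n^8$. Hence $|r_a|\le R$ for all these rows, except with probability at most $2q^2e^{-n^2/4}\le2^{-n}$. Condition on this event. The rounding errors are then at most $R2^{-P}\le g$, so

$$y\sum_a\Big(\sum_jx_{a,j}+R\sum_i2^{-i}x'_{a,i}\Big)\ge q^2g(w-1).$$

This vote has total weight at most $q^2(w+R)$, and uses $q^2(w+P)\le n^{25}$ features. □

For unsatisfiable formulas, even exponentially large sets of rows are almost disjoint.

**Theorem 1** (Expansion). *If the formula is unsatisfiable, every set $A$ of at most $8^t$ rows satisfies $|\Gamma(A)|\ge(1-\beta)d|A|$.*

*Proof.* See Supplementary Material A. In outline, a family with many common ports obeys a first-order differential system. Solving this system at one well-connected point gives a polynomial $F$ that satisfies Lemma 1. □

**Theorem 2** (Risk of every sparse classifier). *Fix $\lambda>0$. If the formula is unsatisfiable, every classifier of cost at most $\lambda/\gamma^2$ has risk at least $\Phi(-\sqrt\lambda)-o(1)$ on $\mathcal D_M$. The $o(1)$ term depends only on $n$ and $\lambda$.*

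*Proof.* See Supplementary Material B. In outline, Theorem 1 lets us simulate everything the classifier reads from $(1+o(1))\lambda/\gamma^2$ independent votes of edge $(1+o(1))\gamma$. □

### 4.3 OPTIMALITY OF BOOSTING

**Theorem 3** (Exact sparsity limit). *Assume rETH. Fix $\lambda,\varepsilon>0$ and any efficient learner. There are arbitrarily small $\gamma>0$ for which, on some $(\log^{75}(1/\gamma),\gamma)$-task with $\log l\le\log^3(1/\gamma)$, the learner has probability less than $2/3$ of returning a classifier with*

$$\text{cost}\le\lambda/\gamma^2\qquad\text{and}\qquad\text{risk}\le\Phi(-\sqrt\lambda)-\varepsilon.$$

*Proof.* Suppose the learner succeeds on all such tasks for all small $\gamma$. Given a formula, build $M$, and reject if it has no row. Otherwise, run the learner on samples of $\mathcal D_M$. Enforce the time bounds, and make the classifier answer $+1$ if it tries to read more than $\lambda/\gamma^2$ features. With $O(1/\varepsilon^2)$ fresh samples, estimate its risk within $\varepsilon/4$ with probability $0.99$. Accept if the estimate is at most $\Phi(-\sqrt\lambda)-\varepsilon/2$.

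This takes time $2^{o(n)}$, so errors of $2^{-n}$ per sample add up to $o(1)$. We have $n^{25}\le t^{75}\le\log^{75}(1/\gamma)$. By Lemma 2, a satisfiable formula is accepted with probability at least $0.65-o(1)$. By Theorem 2, an unsatisfiable one is accepted with probability at most $0.01+o(1)$. This contradicts rETH. □

Together with Proposition 1, this shows that the optimal cost for a fixed risk $\varepsilon\in(0,1/2)$ is

$$(1+o(1))\,\frac{\Phi^{-1}(\varepsilon)^2}{\gamma^2},$$

and that an unweighted vote of stumps attains it. With $o(1/\gamma^2)$ features, an efficient learner cannot guarantee any constant advantage over random guessing. This applies in particular to every efficient rule built on the $O(\log(m)/\gamma)$ stumps selected by Alon et al. [2023], although these stumps suffice to fit the training set.

The result can also be stated without margins.

**Corollary 1** (Exponential price of efficiency). *Fix $\varepsilon\in(0,1/2)$. Consider learners that run in time $\mathrm{poly}(l)$ and, with probability $2/3$, reach risk $\varepsilon$ whenever some weighted vote of $k$ features has no error and no tie. Cost $2^{O(k\log k)}$ can be guaranteed. Under rETH, cost $2^{k^{1/75}}$ cannot be guaranteed for all large $k$.*

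*Proof.* For the lower bound, apply Theorem 3 with $\Phi(-\sqrt\lambda)>\varepsilon$ and $k=\lfloor\log^{75}(1/\gamma)\rfloor$. Then $2^{k^{1/75}}\le1/\gamma\le\lambda/\gamma^2$ for small $\gamma$.

For the upper bound, Cramer's rule gives a solution of $y\langle\alpha,x\rangle\ge1$ on the $k$ features with entries at most $k!$ in absolute value. The margin is thus at least $1/(k\cdot k!)$. If $(k\cdot k!)^2\le l$, use boosting. Otherwise, use linear programming on all $l$ features. □

## 5 CONCLUSION AND FUTURE WORKS

This paper determines, under rETH, the best trade-off between sparsity and accuracy that efficient learners can guarantee under the margin assumption. Local weights, similarity functions and sample-specific feature choices do not improve on boosting, even when an exponentially sparser perfect model exists. The obstacle is computational, since exhaustive search would learn such a model from $O(k\log l)$ samples at any fixed accuracy.

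The result concerns the worst case and is compatible with the empirical gains of SamBA. It shows that these gains must come from properties of the data beyond margin and sparsity. Identifying those properties is a natural next step. It also remains open whether rETH can be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and whether the same curve is optimal when the target is an unweighted vote of about $1/\gamma$ features.

## SUPPLEMENTARY MATERIAL

## A PROOF OF THEOREM 1

The proof adapts three known ideas. Interpolating a differential equation comes from the list decoding of multiplicity codes [Guruswami and Wang, 2013, Kopparty, 2015]. Forcing derivatives to vanish through incidences comes from Guth and Katz [2010] and Ellenberg et al. [2016]. Recovering a polynomial from the lines through one point comes from low-degree testing [Arora and Sudan, 2003, Harsha et al., 2024].

Identify $\mathbb F_q^{N|\Theta|}$ linearly with an extension field $\mathbb E$ of $\mathbb F_q$, so that $G$ becomes a single polynomial over $\mathbb E$. The characteristic $q$ exceeds both $4D$ and $s$.

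### A.1 INTERPOLATION

**Lemma 3.** *Consider a nonempty family of at most $8^t$ tuples $(z_0,\dots,z_{J-1})$ of polynomials in $\mathbb E[u]$ of degree at most $D$. There are $i<J$ and multilinear polynomials $S,S'$ in $z_0,\dots,z_{i-1}$ such that $Sz_i+S'$ is zero on every tuple, while $S$ is nonzero on at least one tuple.*

*Proof.* A multilinear polynomial in $J$ variables has $2^J=16^t$ coefficients. Vanishing on the family imposes at most $8^t(JD+1)<16^t$ linear conditions, so a nonzero solution exists. Choose one whose last variable $z_i$ has the least possible index, and write it as $Sz_i+S'$. Then $S$ is a nonzero polynomial in earlier variables, possibly a constant. By minimality, it does not vanish on the whole family. □

### A.2 VIEWS ON THE SAME LINE

**Lemma 4.** *A set $A$ of at most $8^t$ views on one line $L$ satisfies $|\Gamma(A)|\ge(d-sJDq)|A|$.*

*Proof.* Say that two distinct polynomials *touch* at $u_0$ if their difference vanishes there to order at least $s$. We claim that any nonempty set of at most $8^t$ polynomials of degree at most $D$ has a member that touches the others at no more than $JD$ points in total.

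Apply Lemma 3 to the tuples $(f,f',\dots,f^{(J-1)})$, and choose $f$ with $S(f)\ne0$. Suppose that $f-\tilde f$ vanishes at $u_0$ to order exactly $e\ge s$, for another member $\tilde f$. Subtracting their equations gives

$$S(f)\,(f-\tilde f)^{(i)}=\big(S(\tilde f)-S(f)\big)\tilde f^{(i)}+S'(\tilde f)-S'(f).$$

Since $S$ and $S'$ only involve derivatives of order below $i$, the right side vanishes to order at least $e-i+1$. Since $e\le D<q$, the factor $(f-\tilde f)^{(i)}$ vanishes to order exactly $e-i$. So $u_0$ is one of the at most $JD$ roots of $S(f)$, which proves the claim.

Now write the views as $\sum_{i<s}f_i(u)L^i$. Choose $f_0$ by the claim among the values that occur in $A$. Among the views with this $f_0$, choose $f_1$ in the same way, and continue. This selects one view $a$ and at most $sJD$ exceptional points.

Suppose another view of $A$ holds the same port as $a$ for some line $L'$. Their difference lies in $(L^s,L'^s)$. Expanding it in the coordinates $(L,L')$ shows that the first coefficients $f_i$ on which the two views differ touch at $L\cap L'$. This point is therefore exceptional. Hence $a$ shares at most $sJDq$ ports with the rest of $A$. Remove $a$ and conclude by induction. □

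### A.3 VIEWS ON DIFFERENT LINES

A port is *matched* in $A$ if views of $A$ hold it from both of its lines. Let $\kappa(A)$ be the number of matched ports.

**Lemma 5.** *If some set $A$ of at most $8^t$ views has $\kappa(A)>8JDq|A|$, the formula is satisfiable.*

*Proof.* Take $A$ minimal with this property. For nonempty $A'\subseteq A$, we have $\kappa(A)-\kappa(A\setminus A')>8JDq|A'|$. Therefore

$$\text{the views of }A'\text{ hold more than }8JDq|A'|\text{ ports matched in }A.\tag{3}$$

We work with polynomials of total degree at most $J$ in the symbols $\partial_u^i\partial_v^jG$, $i+j<s$. On a view, such an expression becomes a polynomial in $u$ of degree at most $JD$. Formal differentiation by $\partial_u$ or $\partial_v$ does not increase the total degree in the symbols.

**Step 1: two equations.** Lemma 3, applied to the derivatives in $u$, gives an expression

$$Q_1=S_1\,\partial_u^{i}G+S_1',\qquad i<J,$$

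that vanishes on $A$. Apply the lemma to the derivatives in $v$, on the nonempty set of views where $S_1\ne0$. This gives $Q_2=S_2\,\partial_v^{j}G+S_2'$ with $j<J$. Let $A^*$ be the set of views on which both $S_1$ and $S_2$ are nonzero polynomials. It is nonempty, and $Q_1,Q_2$ vanish on it.

For $a\in A^*$, call a point of its line *regular* if $S_1S_2\ne0$ there. At most $2JD$ points are not regular. Any view of $A$ that shares a port with $a$ at a regular point has the same jet there. That view is thus in $A^*$, and the point is regular for it too. By (3) for $\{a\}$, more than $6JD$ regular points of $a$ carry a port matched in $A^*$.

**Step 2: the equations can be differentiated.** Let $W$ be an expression that vanishes on $A^*$ and involves derivatives of order at most $s-2$. Differentiating along a view of slope $c$ gives $\partial_uW+c\,\partial_vW=0$ on that view.

At a matched port, this relation holds for two different slopes and the same jet. So $\partial_uW=\partial_vW=0$ at that point. Every view of $A^*$ has more than $JD$ such points. Hence $\partial_uW$ and $\partial_vW$ vanish identically on $A^*$. Since $s=2J$, induction shows that all derivatives of $Q_1$ and $Q_2$ of order at most $J$ vanish on $A^*$.

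**Step 3: a jet determines a global polynomial.** Let $Y=(\partial_u^{i'}\partial_v^{j'}G)_{i'\le i,\,j'\le j}$. In $\partial_u\partial_v^{j'}Q_1$, the symbol $\partial_u^{i+1}\partial_v^{j'}G$ has coefficient $S_1$. Every other symbol either belongs to $Y$ or equals $\partial_u^{i+1}\partial_v^{j''}G$ with $j''<j'$.

By Step 2 and induction on $j'$, $\partial_uY$ is a rational function of $Y$ on $A^*$. The same holds for $\partial_vY$, using $Q_2$. So along every view of $A^*$ with slope $c$,

$$\frac{dY}{du}=\Psi_1(Y)+c\,\Psi_2(Y).\tag{4}$$

The rational maps $\Psi_1,\Psi_2$ do not depend on the view, and their denominators are powers of $S_1S_2$.

Fix a point $p=(u_0,v_0)$ and a jet with $S_1S_2\ne0$. Consider the views of $A^*$ that have this jet at $p$. Differentiating (4) repeatedly shows that the $e$-th derivative of $G$ along such a view, at $p$, equals $\psi_e(c)$. Here $\psi_e$ is a polynomial of degree at most $e$ that depends only on the jet. Hence

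$$\varphi(u,v)=\sum_{e=0}^D\frac{(u-u_0)^e}{e!}\,\psi_e\Big(\frac{v-v_0}{u-u_0}\Big)$$

is a polynomial of degree at most $D$. By Taylor's formula, each of these views satisfies $G=\varphi$ on its line.

**Step 4: a well-connected point.** A *flag* is a view of $A^*$ together with one of its regular points. It holds the ports of the view located at that point. There are at most $q|A^*|$ flags. By (3) for $A^*$ and Step 1, more than $6JDq|A^*|$ ports are matched between flags.

Repeatedly delete a flag that holds at most $6JD$ ports matched among the remaining flags. Each deletion destroys at most $6JD$ matched ports, so some flags survive.

Choose a surviving flag, and keep all survivors with the same point $p$ and the same jet. Their views agree with one polynomial $\varphi=(\varphi_\tau)_\tau$ by Step 3. Each is matched with kept flags on more than $6JD\ge4D+2$ distinct lines through $p$.

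**Step 5: decoding.** Fix $\tau\ne0$, and a kept flag whose line $L$ is not parallel to $\tau$. For each line $L'$ matched with it, the common port gives

$$\varphi_\tau(z-\tau)=\varphi_0(z)\qquad\text{at }z=(L+\tau)\cap L'.$$

These points are distinct, because the lines $L'$ pass through $p\notin L+\tau$. So $\varphi_\tau(\cdot-\tau)-\varphi_0$ vanishes on $L+\tau$. This holds for more than $D$ lines, and therefore $\varphi_\tau=\varphi_0(\cdot+\tau)$.

Take $F=\varphi_0$. By Definition 3, the polynomials (1) vanish on more than $4D$ lines, so they are zero. The formula is satisfiable by Lemma 1. □

### A.4 CONCLUSION OF THE PROOF

Let $A_L$ be the set of views of $A$ on the line $L$. If the formula is unsatisfiable, Lemmas 4 and 5 give

$$|\Gamma(A)|=\sum_L|\Gamma(A_L)|-\kappa(A)\ge\Big(1-\frac{(s+8)JD}{q-1}\Big)d|A|.$$

The fraction is $O(n^{7/6-9})$, which is at most $\beta$. □

## B PROOF OF THEOREM 2

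Let $T=\lfloor\lambda/\gamma^2\rfloor$, so that $T\le8^t$ and $Tg^2\to\lambda$. We strengthen the classifier by giving it the real number $r_a$ the first time it reads a feature of row $a$. It then sees $r_a$ for at most $T$ rows, and at most $T$ main features.

### B.1 THE INFORMATION IN A SET OF ROWS

Fix a set $A$ of at most $T$ rows, and let $M_A$ be the corresponding submatrix. We first recall an argument of Berinde et al. [2008]. Given $\theta\in\mathbb R^A$, order the rows by decreasing $|\theta_i|$. Let $o_i$ count the ports of row $i$ that earlier rows also hold. Theorem 1 gives $\sum_{i\le j}o_i\le\beta dj$ for all $j$. Summation by parts then yields

$$\|M_A^\top\theta\|_1\ge\sum_i(d-2o_i)|\theta_i|\ge(1-2\beta)d\|\theta\|_1\ge\tfrac d2\|\theta\|_1.\tag{5}$$

In particular, the noise covariance $\Sigma_A=(\nu^2/d)M_AM_A^\top$ is invertible.

Let $b_a$ be the fraction of the ports of $a$ that other rows of $A$ also hold. The remaining ports of $a$ are *private*. Call $a$ *crowded* if $b_a>1/2$, and let $B$ be the set of crowded rows. It can only grow when $A$ grows. Since $d\sum_ab_a\le2(d|A|-|\Gamma(A)|)$, we have

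$$\sum_ab_a\le2\beta T,\qquad|B|\le4\beta T.\tag{6}$$

Regard $\vartheta=(y,(\sigma_a)_a)$ as a real vector, so that each $\mu_a$ is linear in $\vartheta$. Put $\rho^2=\nu^2/8$ and $\delta=96\beta Tg^2w^2/\nu^2=O(n^{-3})$.

**Lemma 6.** *There is a finite $\Lambda$, independent of $A$, such that the following inequality between quadratic forms in $\vartheta$ holds:*

$$\mathcal I_A:=\mu_A^\top\Sigma_A^{-1}\mu_A\ \le\ \mathcal K_A:=\delta y^2+\rho^{-2}\sum_{a\in A}\mu_a^2+\Lambda\sum_{a\in B}\sigma_a^2.$$

*Proof.* By (5) for $B$ and duality, some $z^0$ supported on $\Gamma(B)$ satisfies $M_Bz^0=\mathbf 1$ and $\|z^0\|_\infty\le2/d$. Then $\|z^0\|_2^2\le16\beta T/d$, and $|(Mz^0)_a|\le2b_a$ for $a\in A\setminus B$.

Let $\mu'$ equal $gwy$ on $B$ and $\mu$ on $A\setminus B$. To solve $M_Az=\mu'$, start from $gwy\,z^0$. Then correct each row of $A\setminus B$ evenly over its at least $d/2$ private ports. All these vectors have disjoint supports, so by (6),

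$$d\|z\|_2^2\le16\beta T(gwy)^2+2\sum_{a\in A\setminus B}\big(|\mu_a|+2b_a|gwy|\big)^2\le48\beta T(gwy)^2+4\sum_{a\in A}\mu_a^2.$$

Moreover, $\mu'^\top\Sigma_A^{-1}\mu'\le d\|z\|_2^2/\nu^2$. The difference $\mu_A-\mu'$ equals $-\sigma_a$ on $B$ and zero elsewhere. The triangle inequality for the norm defined by $\Sigma_A^{-1}$ gives the claim, with $\Lambda=2\max_{|A|\le T}\|\Sigma_A^{-1}\|$. □

### B.2 REDUCTION TO INDEPENDENT ROWS

In the *independent experiment*, an observer may read:

- $V_0=y+\mathcal N(0,1/\delta)$;
- $V_a=\mu_a+\mathcal N(0,\rho^2)$ for at most $T$ rows, all noises being independent;
- at most $T'=\lfloor(1+4/n)T\rfloor$ main features of these rows.

**Lemma 7.** *Such an observer can simulate the strengthened classifier exactly.*

*Proof.* Condition on $y$ and all the main features. For a positive semidefinite matrix $K$, call a draw from $\mathcal N(K\vartheta,K)$ an *observation of precision $K$*.

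Independent observations of precisions $K_1$ and $K_2$ sum to one of precision $K_1+K_2$. Conversely, the latter can be split into two such independent observations without knowing $\vartheta$. Indeed, the likelihood of the pair depends only on its sum, so its conditional law given the sum does not involve $\vartheta$.

Suppose the classifier has seen $(r_b)_{b\in A}$ and requests a new row $a$. Subtract from $r_a$ the regression on $(r_b)_{b\in A}$ given by the noise covariance. Conditionally on the past, the result is a nonzero linear function of $\vartheta$ plus fresh Gaussian noise. It is equivalent to an observation of precision $\mathcal I_{A\cup\{a\}}-\mathcal I_A$.

The observer keeps a *reserve*, which is an observation of precision $\mathcal K_A-\mathcal I_A$ conditionally on the simulated history. Initially it is obtained from $V_0$. When $a$ is requested, the observer reads $V_a$ and all the main features of the newly crowded rows. These provide a fresh observation of precision $\mathcal K_{A\cup\{a\}}-\mathcal K_A$, which is added to the reserve.

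By Lemma 6, the sum splits into independent observations of precisions

$$\mathcal I_{A\cup\{a\}}-\mathcal I_A\qquad\text{and}\qquad\mathcal K_{A\cup\{a\}}-\mathcal I_{A\cup\{a\}}.$$

The first yields $r_a$ with the correct conditional law, and the second is the new reserve.

Requests for main features are answered directly. By (6), the crowded rows add at most $4\beta Tw=4T/n$ reads. □

### B.3 THE INDEPENDENT EXPERIMENT

Given $y$, the rows are now independent and identically distributed. We may therefore number them in order of first use, and reveal $V=(V_0,V_1,\dots,V_T)$ at the start.

**The vector $V$ is almost independent of the label.** Let $f$ be the density of $\mathcal N(0,\rho^2)$. For $|\theta|\le g$, let

$$p_\theta(z)=\mathbf E\,f(z-\theta w+\sigma),$$

where $\sigma$ is a sum of $w$ independent signs of mean $\theta$. Then $V_a$ has density $p_{gy}$ for $a\ge1$. With $\sigma'$ the sum of all the signs but one,

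$$\partial_\theta p_\theta(z)=w\,\mathbf E\Big[\frac{f(z-\theta w+\sigma'+1)-f(z-\theta w+\sigma'-1)}2-f'(z-\theta w+\sigma)\Big].$$

The bracket is at most $2\sup_{|e|\le2}|f''(z-\theta w+\sigma+e)|$ in absolute value. By the Cauchy–Schwarz inequality,

$$\int\frac{(\partial_\theta p_\theta)^2}{p_\theta}\le4w^2\int\frac{\sup_{|e|\le2}f''(z+e)^2}{f(z)}\,dz=O(w^2/\rho^4)=O(n^{-4}).$$

So the squared Hellinger distance between $p_g$ and $p_{-g}$ is $O(g^2n^{-4})$. By subadditivity, the one between the laws of $V$ under the two labels is $O(Tg^2n^{-4}+\delta)=o(1)$. These laws are thus within total variation $o(1)$.

In addition, since $|\mu_a|\le2w$, we have $|V_a|\le3w$ for all $1\le a\le T$ with probability $1-o(1)$.

**Each main feature is worth one weak vote.** Condition on $y$, on such a $V$, and on the features already read. Let $\sigma_{\rm read}$ be the sum of the features read in row $a$. The unread features $(x_j)$ of this row have a law proportional to

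$$\exp\Big(h_y\sum_jx_j-\frac{(\sum_jx_j)^2}{2\rho^2}\Big),\qquad h_y=y\Big(\operatorname{artanh}g+\frac{gw}{\rho^2}\Big)-\frac{V_a+\sigma_{\rm read}}{\rho^2}.$$

Let $\eta(h)$ be the mean of one feature under this law, with $h$ in place of $h_y$. By symmetry, $\eta(0)=0$. By exchangeability, $\eta'$ is the variance of $\sum_jx_j$ divided by the number of terms, so $\eta'\ge0$.

Fixing $x_1=\pm1$ gives the other features a law of the same form, with parameter $h\mp\rho^{-2}$. Their mean is nondecreasing in this parameter, so $\operatorname{Cov}(x_1,x_j)\le0$ for $j\ne1$. Hence $0\le\eta'\le1$. It follows that $\eta(h_y)=\eta_0+y\eta_1$, with

$$|\eta_0|=O(n^{-2}),\qquad|\eta_1|\le g\big(1+O(n^{-2})\big).$$

Both numbers are known to the observer.

Let $g'=(1+1/n)g$, and let $\zeta$ be a fresh sign of mean $g'y$. Since $|\eta_0|+|\eta_1|/g'\le1$, we can draw a sign of mean $\eta_0+\eta_1\zeta/g'$. It has exactly the conditional law of the requested feature.

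**End of the proof.** Up to total variation $o(1)$, the prediction is therefore a randomized function of $T'$ independent signs of mean $g'y$. The label is uniform, so the best such function is the majority. As $g'^2T'\to\lambda$, the central limit theorem shows that its error tends to $\Phi(-\sqrt\lambda)$. □
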